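\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,natbib}

\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\SP}{\mathrm{SP}_\alpha}
\newcommand{\cebh}{\overline{\mathrm{eBH}}}
\newcommand{\ce}[1]{\overline{\mathrm{eBH}}_\alpha^{#1}}
\newcommand{\bl}{\bm\lambda}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
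\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Minimal Complete Class for Simultaneous False Discovery Rate Control with E-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun and Wang showed that weighted-mean closed e-Benjamini--Hochberg ($\cebh$) procedures form a complete class for simultaneous false discovery rate (FDR) control with arbitrarily dependent e-values. That class has inadmissible members. We determine the minimal complete class by giving a necessary and sufficient condition for admissibility, for every number of hypotheses, every level and every choice of weights. Apart from an explicit boundary case, the condition says that each non-redundant intersection hypothesis has a non-degenerate null distribution under which the FDR equals the nominal level. It can be checked by linear programming, and a finite algorithm improves any weighted-mean procedure to an admissible one. For symmetric procedures we find the exact admissible range of each constant term, and we show that an admissible improvement can always be chosen symmetric.
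\bigskip

\noindent\textbf{Keywords:} Multiple testing, admissibility, closed eBH procedure, arbitrary dependence, least favorable distribution
\end{abstract}

\section{Introduction}

Control of the false discovery rate (FDR) of \citet{BH95} is a standard requirement when many hypotheses are tested. Many procedures meet this requirement, and some of them can be made to reject more at every input without losing it. Those that cannot are called admissible. A class of procedures is complete if every valid procedure is dominated by one of its members. A complete class with only admissible members is contained in every other complete class, and it is called minimal.

We consider procedures whose inputs are e-values \citep{VW21} with unknown dependence. \citet{WR22} introduced the e-Benjamini--Hochberg (eBH) procedure in this setting. \citet{XSF25} improved it through a closure principle, which yields simultaneous procedures: these output a collection of rejection sets, from which the user may choose after seeing the data. Closure requires a merged e-value for each intersection hypothesis, and the admissible ways of merging are the weighted means of the inputs and the constant $1$ \citep{W25,C26}.

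\citet[Theorem 5.1]{SW26} proved that each simultaneous FDR-controlling procedure is dominated by an admissible closed eBH ($\cebh$) procedure built from such weighted means. The dominating procedure comes from Zorn's lemma, and the theorem does not say which weighted-mean procedures are admissible. They answered that question in three cases. Procedures without constant terms are admissible (their Theorem 4.1); symmetric procedures with suitably decreasing constant terms are admissible (their Theorem 6.6); and one particular one-parameter family has a sharp admissibility threshold (their Proposition 6.7). In this paper we answer it in general, and so strengthen their complete class theorem to a minimal complete class theorem.

The closest exact characterizations that we know concern a different error criterion, simultaneous confidence bounds on the number of true discoveries. \citet{GHS21} reduced the admissibility of monotone closed testing procedures to that of their local tests. \citet{COI26} gave geometric characterizations of admissible weighted closed testing in the e-value model used here. In those problems each intersection hypothesis receives one binary test. For the FDR, each merged e-value is compared with many thresholds, on both sides of $1$. Raising its constant term helps at some thresholds and hurts at others, and this trade-off is what we need to resolve.

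\subsection{Contributions}

Our results fall into three groups.
\begin{enumerate}
\item \textbf{On admissibility.}
\begin{enumerate}
\item We give a necessary and sufficient condition for an arbitrary weighted-mean $\cebh$ procedure to be admissible (Theorem~\ref{thm:main}). It can be checked in time polynomial in the length of the parameter (Proposition~\ref{prop:lp}).
\item If the constant terms decrease regularly, the condition reduces to two explicit restrictions on them, whatever the other weights are (Theorem~\ref{thm:regular}).
\end{enumerate}
\item \textbf{On complete classes.} The procedures satisfying the condition form the minimal complete class. A finite algorithm takes any weighted-mean procedure to a member of this class that dominates it, so the axiom of choice is not needed (Theorem~\ref{thm:complete}).
\item \textbf{On symmetric procedures.}
\begin{enumerate}
\item We parametrize all admissible symmetric procedures. Apart from ties, each constant term must lie between two numbers computed from the preceding ones (Theorem~\ref{thm:sym}).
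\item Every valid symmetric procedure is dominated by a symmetric procedure that is admissible among all procedures (Theorem~\ref{thm:symcomplete}).
\end{enumerate}
\end{enumerate}
All results concern deterministic simultaneous procedures. The proofs use only standard facts on convexity and linear programming. Appendix~\ref{app} contains three examples.

\section{Simultaneous procedures and weighted means}\label{sec:setting}

This section recalls the framework of \citet{SW26}. Fix $K\ge2$ and $\alpha\in(0,1)$, and let $\cK=\{1,\dots,K\}$. For a vector $\bu$, write $\bu^A=(u_i)_{i\in A}$, and let $\bar u$ be the average of its coordinates. The vectors $\zero$, $\one$ and the unit vectors $\bm\delta_i$ have the dimension required by the context. For $A,R\subseteq\cK$, let
\[
\FDP_A(R)=\frac{|A\cap R|}{|R|\vee1}
\qquad\text{and}\qquad
\tau_A(R)=\frac{\FDP_A(R)}{\alpha}-1 .
\]

A \emph{simultaneous procedure} is a measurable map $\cD$ that assigns to each $\be\in[0,\infty]^K$ a collection $\cD(\be)$ of subsets of $\cK$. It belongs to $\SP$ if
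\begin{equation}\label{eq:fdr}
\E\Big[\max_{R\in\cD(\mathbf E)}\FDP_N(R)\Big]\le\alpha
\end{equation}
for every null set $N\subseteq\cK$ and every random vector $\mathbf E$ in $[0,\infty]^K$ with $\E[E_i]\le1$ for $i\in N$. The left-hand side is the FDR, and an empty maximum is $0$. A procedure is \emph{symmetric} if relabeling its inputs relabels its output in the same way. For a collection $\mathcal C$ of sets, let $\mathcal C^\downarrow$ consist of all subsets of its members.

\begin{definition}
We write $\cD\preceq_{\rm s}\cG$ (\emph{strong dominance}) if $\cD(\be)\subseteq\cG(\be)$ for all $\be$. We write $\cD\preceq_{\rm w}\cG$ (\emph{weak dominance}) if at each $\be$ we have $\cD(\be)\subseteq\cG(\be)$ or $\cD(\be)^\downarrow\subsetneq\cG(\be)^\downarrow$. A procedure $\cD\in\SP$ is \emph{admissible} if no other member of $\SP$ weakly dominates it.
\end{definition}

From now on, $A$ and $B$ denote nonempty subsets of $\cK$. For $\bw\ge\zero$, write $|\bw|=\sum_iw_i$, and let
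\[
W_A=\{\bw\in\R_+^A:|\bw|\le1\},\qquad U_A=[-1,\infty)^A .
\]
A \emph{parameter} $\bl$ consists of a weight vector $\bw^A\in W_A$ for each $A$. Its \emph{constant terms} are $\lambda_0^A=1-|\bw^A|$. The merged e-value for $A$ is $\lambda_0^A+\bw^A\cdot\be^A=1+\bw^A\cdot(\be^A-\one)$ if $\be^A$ is finite, and $\infty$ otherwise. The \emph{weighted-mean $\cebh$ procedure} requires it to be at least $\FDP_A(R)/\alpha$ for every $A$. That is,
\[
\ce{\bl}(\be)=\big\{R\subseteq\cK:\ \bw^A\cdot(\be^A-\one)\ge\tau_A(R)\text{ whenever $\be^A$ is finite}\big\}.
\]
Taking expectations in the constraint for $A=N$ shows that $\ce{\bl}\in\SP$. A parameter is \emph{symmetric} if $\bw^A=(1-c_{|A|})\one/|A|$ for some $c_1,\dots,c_K\in[0,1]$.

The next lemma is Step 1 of Theorem 5.1 of \citet{SW26}, together with their Proposition 6.2. It rests on the characterization of merging functions in \citet{W25} and \citet{C26}; see also \citet[Proposition 51]{XSF25}. We include a proof for completeness.

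\begin{lemma}\label{lem:rep}
For each $\cD\in\SP$ there is a parameter $\bl$ with $\cD\preceq_{\rm s}\ce{\bl}$. If $\cD$ is symmetric, then $\bl$ can be chosen symmetric.
\end{lemma}

\begin{proof}
For $\bu\in U_A$, let $F_A(\bu)$ be the largest value of $\tau_A(R)$ over all $\be$ with $\be^A=\one+\bu$ and all $R\in\cD(\be)\cup\{\varnothing\}$. Let $G_A(\bu)$ be the supremum of $\E[F_A(\mathbf X)]$ over finitely supported $\mathbf X$ in $U_A$ with mean $\bu$. Then $G_A$ is bounded and concave. Choosing a maximizing $\be$ at each support point and applying \eqref{eq:fdr} with $N=A$ gives $G_A(\zero)\le0$. As $\zero$ is interior to $U_A$, the function $G_A$ has a supergradient $\bw^A$ there, and so
\[
-1\le F_A(\bu)\le\bw^A\cdot\bu\qquad\text{for all }\bu\in U_A .
\]
Letting $u_i\to\infty$ gives $w_i^A\ge0$, and taking $\bu=-\one$ gives $|\bw^A|\le1$. The display then says that $\cD\preceq_{\rm s}\ce{\bl}$. If $\cD$ is symmetric, then $F_A$ is a symmetric function depending only on $|A|$. We may then average $\bw^A$ over permutations and use the same vector for all sets of that size.
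\end{proof}

\section{Reduction to a single intersection}\label{sec:local}

This section shows that admissibility can be checked one weight vector at a time. Given $\bl$, define, for $R\subseteq\cK$ and $\bw\in W_A$,
\begin{align*}
Q_A(R)&=\{\bu\in U_A:\ \bw^B\cdot\bu^B\ge\tau_B(R)\text{ for all }B\subsetneq A\},\\
Z_A(R,\bw)&=\{\bu\in Q_A(R):\ \bw\cdot\bu\ge\tau_A(R)\}.
\end{align*}
Thus $Q_A(R)$ is the set of centered inputs at which $R$ passes the constraints of all proper subsets of $A$. In particular, $Q_A(\varnothing)=Z_A(\varnothing,\bw)=U_A$. These sets are polyhedra in $U_A$, and they are closed under adding nonnegative vectors. Hence each nonempty one is the convex hull of its finitely many vertices plus $\R_+^A$. Note also that
\begin{equation}\label{eq:recursion}
Q_A(R)=\{\bu\in U_A:\ \bu^B\in Z_B(R,\bw^B)\text{ for all }B\subsetneq A\}.
\end{equation}

As in \citet{SW26}, we isolate the subsets of $A$ by making the other inputs infinite. For $\bu\in U_A$, let $\be[\bu]$ equal $\one+\bu$ on $A$ and $\infty$ elsewhere. Then
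\begin{equation}\label{eq:stratum}
R\in\ce{\bl}(\be[\bu])\iff\bu\in Z_A(R,\bw^A).
\end{equation}

\begin{definition}
For $\bw,\bw'\in W_A$, write $\bw\preceq_A\bw'$ if $Z_A(R,\bw)\subseteq Z_A(R,\bw')$ for all $R$. Write $\bw\prec_A\bw'$ if, in addition, one of these inclusions is strict. The vector $\bw$ is \emph{$A$-maximal} if no $\bw'\in W_A$ satisfies $\bw\prec_A\bw'$.
\end{definition}

These relations depend on $\bl$ only through the weights of the proper subsets of $A$.

\begin{proposition}\label{prop:local}
Let $\bl$ be a parameter.
\begin{enumerate}[(i)]
\item If $\bl'$ is obtained by replacing one vector $\bw^A$ by $\bw'$, where $\bw^A\preceq_A\bw'$, then $\ce{\bl}\preceq_{\rm s}\ce{\bl'}$. The two procedures differ if $\bw^A\prec_A\bw'$.
\item $\ce{\bl}$ is admissible if and only if $\bw^A$ is $A$-maximal for every $A$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $R\in\ce{\bl}(\be)$. Only the constraint for $A$ changes. If $\be^A$ is finite, then $\be^A-\one\in Z_A(R,\bw^A)\subseteq Z_A(R,\bw')$, so the new constraint holds. The second claim follows from \eqref{eq:stratum}.

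(ii) \underline{The ``only if'' direction} follows from (i).

\underline{The ``if'' direction}: Let $\cD=\ce{\bl}\preceq_{\rm w}\cG\in\SP$. By Lemma~\ref{lem:rep}, $\cG\preceq_{\rm s}\cD'=\ce{\bl'}$ for some $\bl'$; primes will refer to this parameter. If $\cD'(\be)\subseteq\cD(\be)$, then $\cD(\be)^\downarrow\subsetneq\cG(\be)^\downarrow$ is impossible. Hence
\begin{equation}\label{eq:squeeze}
\cD'(\be)\subseteq\cD(\be)\ \Longrightarrow\ \cD(\be)=\cG(\be)=\cD'(\be),
\end{equation}
and it suffices to prove $\cD=\cD'$.

We show by induction on $|A|$ that $Z_A(R,\bw^A)=Z'_A(R,\bw'^A)$ for all $R$. If this holds for the proper subsets of $A$, then $Q_A(R)=Q'_A(R)$ by \eqref{eq:recursion}. For $\bu\in U_A$, both $\cD(\be[\bu])$ and $\cD'(\be[\bu])$ therefore have the form
\[
\{R:\ \bu\in Q_A(R),\ \tau_A(R)\le t\},
\]
with possibly different values of $t$. One of them thus contains the other, and \eqref{eq:squeeze} gives $\cD(\be[\bu])\subseteq\cD'(\be[\bu])$ in either case. So $\bw^A\preceq_A\bw'^A$, and $A$-maximality completes the induction.

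By \eqref{eq:stratum}, $\cD$ and $\cD'$ agree at every input with a finite coordinate. At $(\infty,\dots,\infty)$, both output $2^{\cK}$.
\end{proof}

\section{Characterization of admissibility}\label{sec:main}

We first treat an arbitrary parameter, and then a class of parameters for which the answer has a closed form.

\subsection{The general criterion}

\begin{definition}
Fix $\bl$. A set $R$ is \emph{active} at $A$ if $Z_A(R,\bw^A)\ne Q_A(R)$. The set $A$ is \emph{redundant} if no $R$ is active at $A$. The set of \emph{contact points} of $A$ is
\[
C_A=\bigcup_{R\subseteq\cK}\{\bu\in Q_A(R):\ \bw^A\cdot\bu=\tau_A(R)\},
\]
and $T_A$ is the smallest closed convex cone containing $C_A\cup\{\zero\}$.
\end{definition}

In words, $A$ is redundant when its constraint is implied by those of its proper subsets. By \eqref{eq:stratum}, $\bu$ is a contact point when the largest $\FDP_A$ incurred at $\be[\bu]$ equals $\alpha$ times the merged e-value.

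\begin{theorem}\label{thm:main}
The procedure $\ce{\bl}$ is admissible if and only if every nonempty $A\subseteq\cK$ satisfies at least one of the following conditions.
\begin{enumerate}
\item[\rm(A)] $A$ is redundant.
\item[\rm(B)] $T_A=\R^A$.
\item[\rm(C)] Every $R$ active at $A$ has $\FDP_A(R)=\alpha$; the cone $T_A$ contains $\{\bu\in\R^A:\bw^A\cdot\bu=0\}$; and $Q_A(R)\ne\varnothing$ for some $R$ with $\FDP_A(R)>\alpha$.
\end{enumerate}
More precisely, $\bw^A$ is $A$-maximal if and only if $A$ satisfies one of them.
\end{theorem}

The proof perturbs the weights while watching only the points where a bound is attained. This idea is classical in the characterization of best uniform approximations; see \citet[Chapter 3]{Ch66}.

\begin{proof}
By Proposition~\ref{prop:local}, it suffices to prove the last statement. Fix $A$, drop it from the subscripts, and write $\bw=\bw^A$. Let
\[
H_R=\{\bu\in\R^A:\bw\cdot\bu=\tau(R)\},\qquad
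T^*=\{\bd\in\R^A:\bd\cdot\bu\ge0\text{ for all }\bu\in C\}.
\]
Then $T^*$ is the dual cone of $T$.

\underline{The ``if'' direction}: Suppose that $\bw\preceq_A\bw'$. We show that $Z(R,\bw')=Z(R,\bw)$ for all $R$. This is automatic if $R$ is not active, which settles (A).

If $\bu\in Q(R)\cap H_R$, then $\bu\in Z(R,\bw')$, and so $\bw'\cdot\bu\ge\tau(R)=\bw\cdot\bu$. Thus $\bw'-\bw\in T^*$. Under (B), this gives $\bw'=\bw$.

Under (C), take $R_0$ with $\tau(R_0)>0$ and $Q(R_0)\ne\varnothing$. It is not active, so $Z(R_0,\bw)$ and $Z(R_0,\bw')$ are nonempty. Hence $\bw$ and $\bw'$ are nonzero. The vector $\bw'-\bw$ has a nonnegative inner product with every vector orthogonal to $\bw$, so it is a multiple of $\bw$. Therefore $\bw'$ is a positive multiple of $\bw$. Every active $R$ has $\tau(R)=0$, and the required equality follows.

\underline{The ``only if'' direction}: The argument has three steps.

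Step 1: Let $\bd\in T^*$, and suppose that
\begin{equation}\label{eq:sign}
d_i\ge0\quad\text{whenever }w_i=0 .
\end{equation}
We show that $\bw_\varepsilon=\bw+\varepsilon\bd$ belongs to $W_A$ and satisfies $\bw\preceq_A\bw_\varepsilon$ for all small $\varepsilon>0$.

By \eqref{eq:sign}, $\bw_\varepsilon\ge\zero$ for small $\varepsilon$. Let $\bv$ be a vertex of some $Z(R,\bw)$. Either $\bw\cdot\bv>\tau(R)$, or $\bv\in C$ and $\bd\cdot\bv\ge0$. In both cases $\bw_\varepsilon\cdot\bv\ge\tau(R)$ for small $\varepsilon$. There are finitely many pairs $(R,\bv)$, and $\bw_\varepsilon\ge\zero$. Hence, for small $\varepsilon$,
\[
\bw_\varepsilon\cdot\bu\ge\tau(R)\qquad\text{for all $R$ and all }\bu\in Z(R,\bw).
\]
Taking $R=\varnothing$ and $\bu=-\one$ gives $|\bw_\varepsilon|\le1$, and the claim follows.

If $C\ne\varnothing$, then every $\bd\in T^*$ satisfies \eqref{eq:sign}. Indeed, $\bu\in C$ and $w_i=0$ imply $\bu+s\bm\delta_i\in C$ for all $s\ge0$.

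Step 2: Suppose that $\bw\ne\zero$ and that $R$ is active. Take $\bu\in Q(R)$ with $\bw\cdot\bu<\tau(R)$. For some $s>0$, the point $\bu+s\one$ lies in $H_R$. It is interior to $\bu+\R_+^A\subseteq Q(R)$. Thus
\begin{equation}\label{eq:facet}
O_R:=H_R\cap\operatorname{int}Q(R)\subseteq C\quad\text{is nonempty and relatively open in }H_R .
\end{equation}
Now let $\bd\in T^*$ be such that $\bu\mapsto\bd\cdot\bu$ does not vanish identically on $H_R$. By \eqref{eq:facet}, $\bd\cdot\bv>0$ for some $\bv\in O_R$. Fix $\varepsilon$ as in Step 1. For small $\eta>0$, the point $\bv-\eta\one$ belongs to $Z(R,\bw_\varepsilon)$ but not to $Z(R,\bw)$. Hence $\bw\prec_A\bw_\varepsilon$.

Step 3: Suppose that (A), (B) and (C) all fail. Then some set is active, and there are two cases.

\textbf{Case 1}: Some active $R$ has $\tau(R)\ne0$. Since (B) fails, there is a nonzero $\bd\in T^*$ satisfying \eqref{eq:sign}; if $C=\varnothing$, take $\bd=\one$. If $\bw\ne\zero$, then $H_R$ spans $\R^A$, and Step 2 gives $\bw\prec_A\bw_\varepsilon$. If $\bw=\zero$, then $Z(R,\bw)$ is empty and $Q(R)$ is not. As $\bw_\varepsilon$ is nonnegative and nonzero, $Z(R,\bw_\varepsilon)$ is nonempty. Step 1 again gives $\bw\prec_A\bw_\varepsilon$.

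\textbf{Case 2}: Every active $R$ has $\tau(R)=0$. Then $\bw\ne\zero$, and $H_R=\bw^\perp$ for every active $R$. If $\bw^\perp\not\subseteq T$, separation gives $\bd\in T^*$ that does not vanish on $\bw^\perp$, and Step 2 applies. Otherwise, the failure of (C) means that $Q(R)=\varnothing$ whenever $\tau(R)>0$. Then $Z(R,\zero)=Q(R)$ for all $R$, and so $\bw\prec_A\zero$.

In both cases $\bw$ is not $A$-maximal.
\end{proof}

Condition (B) says that $A$ has a non-degenerate least favorable distribution.

\begin{proposition}\label{prop:lf}
Condition {\rm(B)} holds if and only if there is an input $\mathbf E$ such that $\E[E_i]=1$ for $i\in A$, the law of $\mathbf E^A$ is not concentrated on an affine hyperplane, and the FDR of $\ce{\bl}$ with null set $A$ equals $\alpha$.
\end{proposition}

\begin{proof}
Suppose that (B) holds. The convex cone generated by $C_A$ is dense in $\R^A$, and hence equals $\R^A$. Write each of the vectors $\pm\bm\delta_i$ as a positive combination of contact points. Adding these identities and normalizing gives a finitely supported $\mathbf X$ in $C_A$, with mean $\zero$, whose support spans $\R^A$. An affine hyperplane containing the support would contain $\zero$, so none exists. At $\mathbf E=\be[\mathbf X]$, the FDR is $\alpha\E[1+\bw^A\cdot\mathbf X]=\alpha$.

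Conversely, put $\mathbf X=\mathbf E^A-\one$. The largest $\FDP_A$ incurred is at most $\alpha(1+\bw^A\cdot\mathbf X)$, and both quantities have mean $\alpha$. They are therefore equal, and $\mathbf X\in C_A$, almost surely. If $\bd$ is in the dual cone of $T_A$, then $\bd\cdot\mathbf X$ is nonnegative with mean $0$. Non-degeneracy gives $\bd=\zero$, so $T_A=\R^A$.
\end{proof}

If $\alpha$ is not a fraction with denominator at most $K$, then (C) implies (A). In that case, admissibility means exactly that every non-redundant $A$ has such a distribution. In general (C) cannot be omitted; see Example~\ref{ex:tie}.

\begin{proposition}\label{prop:lp}
For rational $\alpha$ and $\bl$, admissibility of $\ce{\bl}$ can be decided in time polynomial in the binary length of $\alpha$ and the list $(\bw^A)_A$.
\end{proposition}

\begin{proof}
The list contains $2^K-1$ vectors, so polynomial dependence on $2^K$ is allowed. For each pair $(A,R)$, linear programming decides whether $Q_A(R)$ is empty, whether $R$ is active, and whether the polyhedron $\{\bu\in Q_A(R):\bw^A\cdot\bu=\tau_A(R)\}$ is empty. Write each nonempty such polyhedron as $\{\bu:G_R\bu\ge\mathbf g_R\}$. Its closed conic hull is the polyhedral cone $\{\bu:G_R\bu\ge p\,\mathbf g_R\text{ for some }p\ge0\}$. A finite sum of polyhedral cones is closed, so
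\[
T_A=\Big\{\sum_R\bu_R:\ G_R\bu_R\ge p_R\,\mathbf g_R,\ p_R\ge0\Big\},
\]
where the sum runs over the nonempty polyhedra. Membership in $T_A$ is thus a linear feasibility problem of polynomial size. To test whether $T_A$ contains a subspace, we test the vectors of a basis and their negatives. Linear programs are solvable in polynomial time \citep[Chapter 13]{S86}.
\end{proof}

\subsection{Regularly decreasing constant terms}

In general, admissibility is not determined by the constant terms alone; see Example~\ref{ex:weights}. It is so determined if they decrease regularly.

\begin{theorem}\label{thm:regular}
Suppose that, for all nonempty $B\subsetneq A$, we have $\lambda_0^A\le\lambda_0^B<1$ and
\begin{equation}\label{eq:regular}
\frac{1-\lambda_0^B}{1-\lambda_0^A}>\frac{|B|-\alpha K}{|A|-\alpha K}\qquad\text{if }|B|>\alpha K .
\end{equation}
Then $\ce{\bl}$ is admissible if and only if
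\begin{equation}\label{eq:captail}
\max_{i\in\cK}\lambda_0^{\{i\}}\le\frac1{\alpha(\lfloor1/\alpha\rfloor+1)}
\quad\text{and}\quad
\lambda_0^A=0\ \text{ whenever }|A|>K-\lfloor1/\alpha\rfloor .
\end{equation}
\end{theorem}

\begin{proof}
The two contact points used below are adapted from the proof of Theorem 6.6 of \citet{SW26}. Write $q=\lfloor1/\alpha\rfloor+1$ and $\rho=1/(\alpha q)<1$. Fix $A$, and let $n=|A|$.

Let $r$ be the largest integer with $r\le K$ and $\alpha r<n$. Then $r\ge n$, so there is $R\supseteq A$ of size $r$, and $\tau_A(R)>0$. Put $\bu=\tau_A(R)\one/(1-\lambda_0^A)$. For $B\subsetneq A$, we claim that
\[
\bw^B\cdot\bu^B=\frac{1-\lambda_0^B}{1-\lambda_0^A}\,\tau_A(R)>\tau_B(R).
\]
This is clear if $\tau_B(R)\le0$. Otherwise $\alpha r<|B|\le n-1$, which forces $r=K$, and the claim is \eqref{eq:regular}. So $\bu$ is a contact point in the interior of $Q_A(R)$. It follows that $R$ is active, that (A) and (C) fail, and that $T_A$ contains a neighborhood of $\one$. Therefore $\bw^A$ is $A$-maximal if and only if $-\one\in T_A$.

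\underline{The ``only if'' direction}: If $-\one\in T_A$, then some contact point $\bv$ has $\bw^A\cdot\bv<0$. For the corresponding rejection set $S$,
\[
\lambda_0^A\le1+\bw^A\cdot\bv=\FDP_A(S)/\alpha<1 .
\]
If $n=1$, then $\FDP_A(S)<\alpha$ implies $\FDP_A(S)\le1/q$, and so $\lambda_0^A\le\rho$. If $n>K-\lfloor1/\alpha\rfloor$, then every set meeting $A$ has $\FDP_A\ge1/(K-n+1)\ge\alpha$. Hence $\FDP_A(S)=0$ and $\lambda_0^A=0$.

\underline{The ``if'' direction}: If $\lambda_0^A=0$, then $-\one$ is a contact point for the empty rejection set. Otherwise $n\le K-q+1$, so some $S$ of size $q$ meets $A$ in exactly one point. Since $\lambda_0^A\le\rho$, the point $\bv=-(1-\rho)\one/(1-\lambda_0^A)$ lies in $U_A$. For $B\subseteq A$, we have $\bw^B\cdot\bv^B\ge\rho-1\ge\tau_B(S)$, with equalities for $B=A$. Hence $\bv\in C_A$ and $-\one\in T_A$.
\end{proof}

Taking all constant terms to be zero recovers Theorem 4.1 of \citet{SW26}. Their Theorem 6.6 proves the sufficiency of \eqref{eq:captail} for symmetric parameters with $c_1\ge\dots\ge c_K$ and $(1-c_{n-1})/(1-c_n)>1-1/(n-\alpha n)$ for $n\ge2$. For such parameters, \eqref{eq:regular} only requires this ratio to exceed $1-1/(n-\alpha K)$ for $n>\alpha K+1$. Theorem~\ref{thm:regular} thus weakens their hypothesis, allows arbitrary weights, and adds necessity.

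\section{The minimal complete class}\label{sec:complete}

We next construct admissible improvements. Let $\Lambda_\alpha$ be the set of parameters for which every $A$ satisfies (A), (B) or (C).

\begin{theorem}\label{thm:complete}
For $K\ge2$ and $\alpha\in(0,1)$, the following hold.
\begin{enumerate}[(i)]
\item From any parameter $\bl$, finitely many arithmetic operations and comparisons produce $\bl^*\in\Lambda_\alpha$ with $\ce{\bl}\preceq_{\rm s}\ce{\bl^*}$. In particular, $\bl^*$ is rational if $\alpha$ and $\bl$ are.
\item The class $\{\ce{\bl}:\bl\in\Lambda_\alpha\}$ consists exactly of the admissible members of $\SP$, and every member of $\SP$ is strongly dominated by one of them. It is the minimal complete class under both $\preceq_{\rm s}$ and $\preceq_{\rm w}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first improve one weight vector, and then pass once through all sets $A$.

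Step 1: Fix $A$ and the weights of its proper subsets. For $\bw\in W_A$, let $P(\bw)=\{\bw'\in W_A:\bw\preceq_A\bw'\}$. This is a nonempty polytope: it is defined within $W_A$ by the inequalities $\bw'\cdot\bu\ge\tau_A(R)$, where $R\subseteq\cK$ and $\bu$ is a vertex of $Z_A(R,\bw)$.

For each $R$ and each vertex $\bv$ of $Q_A(R)$, define
\[
h_{R,\bv}(\bw)=\inf\{s\ge0:\bv+s\one\in Z_A(R,\bw)\}=\frac{(\tau_A(R)-\bw\cdot\bv)_+}{|\bw|},
\]
where $0/0=0$ and $x/0=\infty$ for $x>0$. This function is nonincreasing with respect to $\preceq_A$. For finite $s\ge0$, the inequality $h_{R,\bv}(\bw')\le s$ is equivalent to $\bw'\cdot(\bv+s\one)\ge\tau_A(R)$, which is linear in $\bw'$. If it holds somewhere on a polytope, it holds at a vertex. Hence $h_{R,\bv}$ attains its minimum over $P(\bw)$ at a vertex.

Start from $\bw=\bw^A$ and go once through the finitely many pairs $(R,\bv)$. For each pair, replace the current $\bw$ by the lexicographically first vertex of $P(\bw)$ that minimizes $h_{R,\bv}$. All vertices involved are found by solving finitely many linear systems. The final vector $\bw^*$ satisfies $\bw^A\preceq_A\bw^*$.

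Step 2: We show that $\bw^*$ is $A$-maximal. Let $\bw^*\preceq_A\bw'$. Suppose that the update for $(R,\bv)$ replaced $\bw$ by $\tilde\bw$. Then $\bw\preceq_A\tilde\bw\preceq_A\bw^*\preceq_A\bw'$, so $\bw'\in P(\bw)$ and
\[
h_{R,\bv}(\bw')\le h_{R,\bv}(\bw^*)\le h_{R,\bv}(\tilde\bw)\le h_{R,\bv}(\bw').
\]
Thus $h_{R,\bv}(\bw')=h_{R,\bv}(\bw^*)$ for every pair.

Fix $R$. If $Z_A(R,\bw^*)=Q_A(R)$, then $Z_A(R,\bw')$ is the same set. Otherwise, some vertex $\bv$ of $Q_A(R)$ has $h:=h_{R,\bv}(\bw^*)>0$. If $h=\infty$, then $\bw^*=\bw'=\zero$. If $h<\infty$, then both vectors are nonzero. With $\bp=\bw^*/|\bw^*|$ and $\bp'=\bw'/|\bw'|$, we have
\begin{align*}
Z_A(R,\bw^*)&=\{\bu\in Q_A(R):\bp\cdot(\bu-\bv)\ge h\},\\
Z_A(R,\bw')&=\{\bu\in Q_A(R):\bp'\cdot(\bu-\bv)\ge h\}.
\end{align*}
If $p_i>0$, then $\bv+(h/p_i)\bm\delta_i$ lies in the first set, and hence in the second. This gives $p_i'\ge p_i$. Both vectors are nonnegative and sum to one, so $\bp=\bp'$. In all cases, $Z_A(R,\bw')=Z_A(R,\bw^*)$.

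Step 3: Apply Step 1 to each $A$, in order of increasing size. By Proposition~\ref{prop:local}(i), each new procedure strongly dominates the previous one. Once $A$ has been treated, the weights of its subsets never change again, so its weight vector stays $A$-maximal. Theorem~\ref{thm:main} now gives (i).

By Lemma~\ref{lem:rep} and (i), every $\cD\in\SP$ is strongly dominated by a member of the class in (ii). If $\cD$ is admissible, it equals that member. All members are admissible by Theorem~\ref{thm:main}. Finally, an admissible procedure belongs to every complete class, under either order.
\end{proof}

\begin{remark}
The proofs of Theorems~\ref{thm:main} and~\ref{thm:complete} use only that $\FDP_A(R)$ is a nonnegative number that vanishes when either set is empty. Both theorems therefore hold for any loss with these properties in place of the FDP. This is the class of expected losses considered by \citet{XSF25}; it includes the $k$-familywise and per-family error rates.
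\end{remark}

\section{Admissible symmetric procedures}\label{sec:sym}

For a symmetric parameter with constant terms $c_1,\dots,c_K$, the criterion becomes one-dimensional. It is convenient to work with
\[
z_n=\frac1{1-c_n}\in[1,\infty].
\]

\subsection{The range of each constant term}

Let $|A|=n$. The \emph{type} of $R$ is $(s,r)=(|A\cap R|,|R|)$. The possible types are the integer pairs with $0\le s\le n$ and $s\le r\le K-n+s$. Put $\tau(s,r)=s/(\alpha(r\vee1))-1$. Let $m_n(s,r)$ be the minimum of $(sx+(n-s)y)/n$ over all $x,y\ge-1$ such that
\[
(1-c_{j+k})\,\frac{jx+ky}{j+k}\ge\tau(j,r)
\quad\text{for }0\le j\le s,\ \ 0\le k\le n-s,\ \ 0<j+k<n .
\]
Set $m_n(s,r)=\infty$ if there are no such $x,y$. The convex set $Q_A(R)$ is invariant under permutations of $A\cap R$ and of $A\setminus R$. Averaging over these permutations shows that
\begin{equation}\label{eq:range}
\{\bar u:\bu\in Q_A(R)\}=[m_n(s,r),\infty).
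\end{equation}
Taking extrema over the possible types, define
\[
a_n=\min_{\tau(s,r)>0}\frac{m_n(s,r)}{\tau(s,r)},\qquad
b_n=\max_{\tau(s,r)<0}\frac{m_n(s,r)}{\tau(s,r)} .
\]
Here $a_n\in(-\infty,\infty]$. Also $b_n\in[1,\infty)$, because $m_n(s,r)\in[-1,0]$ when $\tau(s,r)\le0$, and the type $(0,0)$ has ratio $1$. We say that there is a \emph{tie at $n$} if some type has $\tau(s,r)=0$ and $m_n(s,r)<0$. Let $J_n=[1,\infty]\cap[a_n\wedge b_n,\,a_n\vee b_n]$, and
\[
I_n=\begin{cases}
J_n,&\text{if there is no tie at }n,\\
J_n\cup\{\infty\},&\text{if there is a tie at $n$ and }a_n<\infty,\\
\{\infty\},&\text{if there is a tie at $n$ and }a_n=\infty .
\end{cases}
\]
The set $I_n$ is nonempty, and it depends only on $K$, $\alpha$ and $c_1,\dots,c_{n-1}$.

\begin{theorem}\label{thm:sym}
For a symmetric parameter $\bl$, the procedure $\ce{\bl}$ is admissible in $\SP$ if and only if $z_n\in I_n$ for $n=1,\dots,K$.
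\end{theorem}

\begin{proof}
Fix $A$ of size $n$. We show that $\bw^A$ is $A$-maximal if and only if $z_n\in I_n$. Drop the subscript $n$, and write $m$ and $\tau$ for their values at the type of $R$.

For finite $z$, we have $Z_A(R,\bw^A)=\{\bu\in Q_A(R):\bar u\ge z\tau\}$. By \eqref{eq:range}, $R$ is active if and only if $m<z\tau$, and it has a contact point if and only if $m\le z\tau$. This gives three facts.
\begin{itemize}
\item[(a)] Some active set has $\tau>0$ if and only if $z>a$. Some contact point has $\bar u>0$ if and only if $z\ge a$.
\item[(b)] Some active set has $\tau<0$ if and only if $z<b$. Some contact point has $\bar u<0$ if and only if $z\le b$.
\item[(c)] Some active set has $\tau=0$ if and only if there is a tie.
\end{itemize}
For $z=\infty$, the region $Z_A(R,\bw^A)$ is $Q_A(R)$ if $\tau\le0$, and it is empty otherwise. For every $z$, the set $C_A$ is permutation invariant. Summing over all permutations, and then over all but the identity, gives
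\begin{equation}\label{eq:average}
\bar u\one\in T_A\quad\text{and}\quad n!\,\bar u\one-\bu\in T_A\qquad\text{for }\bu\in C_A .
\end{equation}

\underline{The ``if'' direction}: Let $z\in I$. We may assume that $A$ is not redundant.

\textbf{Case 1}: $z<\infty$, and some active $R$ has $\tau\ne0$. Then $z>a$ or $z<b$. Since $z\in J$, either inequality implies $a\le z\le b$. By (a), (b) and \eqref{eq:average}, both $\one$ and $-\one$ belong to $T_A$. Using \eqref{eq:average} again, $-\bu\in T_A$ for all $\bu\in C_A$. So $T_A$ contains the linear span of $C_A$, which is $\R^A$ by \eqref{eq:facet}. Thus (B) holds.

\textbf{Case 2}: $z<\infty$, and every active $R$ has $\tau=0$. There is a tie, so $z\in I$ implies $a<\infty$. This is the last requirement of (C). For an active $R$, the points of $O_R$ in \eqref{eq:facet} have $\bar u=0$, so their negatives lie in $T_A$ by \eqref{eq:average}. These points span $\{\bu:\bar u=0\}$. Thus (C) holds.

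\textbf{Case 3}: $z=\infty$. Since $A$ is not redundant, $a<\infty$, and so $z\in I$ implies a tie. For a set $R$ giving the tie, $Q_A(R)\subseteq C_A$. This polyhedron contains $\R_+^A$ and a point with $\bar u<0$. Hence $T_A$ contains $\R_+^A$ and $-\one$, and (B) holds.

\underline{The ``only if'' direction}: Let $z\notin I$. We find $z'\in I$ whose weight vector $\bw'$ satisfies $\bw^A\prec_A\bw'$.

If $I=\{\infty\}$, take $z'=\infty$. Then $Z_A(R,\bw')=Q_A(R)$ for all $R$, whereas some set is active under $\bw^A$ by (c). If $I\ne\{\infty\}$, then $z\notin J$, and there are two possibilities.

If $z<a\wedge b$, take $z'=a\wedge b$. By (a), the regions with $\tau>0$ equal $Q_A(R)$ before and after the change. Those with $\tau=0$ do not change. Those with $\tau<0$ can only grow. One of them is active under $\bw^A$ by (b), and it grows strictly by \eqref{eq:range}.

If $z>a\vee b$, take $z'=a\vee b$. By (b), the regions with $\tau<0$ equal $Q_A(R)$ before and after the change. Those with $\tau=0$ do not change; for $z=\infty$, this holds because $z\notin I$ excludes a tie. Those with $\tau>0$ can only grow. A region whose type attains $a$ gains the points of $Q_A(R)$ with $\bar u=z'\tau$, which exist by \eqref{eq:range}.
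\end{proof}

\subsection{Symmetric improvements}

Proposition 6.2 of \citet{SW26} gives a symmetric improvement of a symmetric procedure, and their Theorem 5.1 gives an admissible improvement. The next result gives both properties at once.

\begin{theorem}\label{thm:symcomplete}
Every symmetric $\cD\in\SP$ is strongly dominated by some $\ce{\bl}$ whose parameter is symmetric and satisfies $z_n\in I_n$ for all $n$. Consequently, these are exactly the admissible symmetric procedures, and admissibility within the symmetric class implies admissibility in $\SP$.
\end{theorem}

\begin{proof}
Start from the symmetric parameter given by Lemma~\ref{lem:rep}. For $n=1,\dots,K$, compute $I_n$ from the current $c_1,\dots,c_{n-1}$. If $z_n\notin I_n$, replace it by the value $z'$ in the preceding proof. Distinct sets of size $n$ do not contain each other, so Proposition~\ref{prop:local}(i) applies to each of them in turn. The final procedure strongly dominates $\cD$, and it is admissible by Theorem~\ref{thm:sym}. If $\cD$ has no strict symmetric improvement, it equals this procedure.
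\end{proof}

Given the initial constants, this construction solves $O(K^3)$ linear programs, each with two variables and $O(K^2)$ constraints.

We end with a new explicit admissible procedure. Let $\rho_n$ be the largest value of $\FDP_A(R)/\alpha$ that is below $1$, where $|A|=n$ and $R\subseteq\cK$. \citet{SW26} used these numbers to prove inadmissibility in their Proposition 6.7.

\begin{corollary}\label{cor:rho}
If $c_k=\rho_k$ for all $k<n$, then $b_n=1/(1-\rho_n)\in I_n$. In particular, the symmetric procedure with constant terms $\rho_1,\dots,\rho_K$ is admissible.
\end{corollary}

\begin{proof}
Let $|A|=n$ and $\tau_A(R)<0$. For $B\subsetneq A$, we have $\tau_B(R)<0$, and so $\tau_B(R)\le\rho_{|B|}-1=\bw^B\cdot(-\one)$. Hence $-\one\in Q_A(R)$, and $m_n=-1$ for every type with $\tau<0$. This gives the value of $b_n$. Since $c_k<1$ for $k<n$, every $Q_A(R)$ is nonempty. Thus $a_n<\infty$ and $b_n\in I_n$.
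\end{proof}

For this procedure, every constraint with $\FDP_A(R)<\alpha$ holds automatically. If $\alpha=0.05$ and $K\ge41$, then $\rho_1=20/21<\rho_2=40/41$. So admissible constant terms need not decrease, and they can exceed the bound in \eqref{eq:captail}. They can also have a positive lower bound; see Example~\ref{ex:lower}.

\section{Conclusion}

We have identified all admissible simultaneous FDR-controlling procedures based on arbitrarily dependent e-values. Admissibility can be checked separately at each intersection hypothesis, through the points where its FDP bound is attained. The same reduction gives a finite construction of admissible improvements and a recursive description of the admissible symmetric procedures.

We have not characterized the admissible point procedures, which output a single rejection set. By Theorem~\ref{thm:complete}, every valid point procedure selects its output from some $\ce{\bl}$ with $\bl\in\Lambda_\alpha$. However, selecting a maximal set does not always give an admissible point procedure \citep[Proposition 4.3]{SW26}, so a further condition on the selection is needed.

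\appendix
\section{Examples}\label{app}

\begin{example}\label{ex:weights}
Two procedures with the same constant terms can differ in admissibility.

Let $K=3$ and $\alpha=5/9$. Give singletons and pairs the symmetric weights with $c_1=c_2=9/10$. These constants equal $\rho_1$ and $\rho_2$, so the weights are maximal by Corollary~\ref{cor:rho} and the proof of Theorem~\ref{thm:sym}. Let $\bw^{\cK}=\bp$ with $|\bp|=1$. Every nonempty $R$ has $\tau_{\cK}(R)=4/5$, and
\begin{align*}
Q_{\cK}(\{i\})\subseteq Q_{\cK}(\{i,j\})&=\{\bu\in U_{\cK}:u_i+u_j\ge16\},\\
Q_{\cK}(\cK)&=\{\bu\in U_{\cK}:u_i+u_j\ge4\text{ for all }i\ne j\}.
\end{align*}
Up to permutation, the vertices of the polyhedra on the right are $(17,-1,-1)$, $(-1,5,5)$ and $(2,2,2)$. Hence $\cK$ is redundant if and only if $18p_i-1\ge4/5$ and $5-6p_i\ge4/5$ for all $i$. The uniform vector satisfies these inequalities, so it strictly improves on any $\bp$ that does not. The procedure is therefore admissible if and only if $1/10\le p_i\le7/10$ for all $i$.
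\end{example}

\begin{example}\label{ex:lower}
Setting a constant term to zero can destroy admissibility.

Let $K=5$ and $\alpha=5/9$, and take the symmetric constants $(0.9,0.9,0.9,c,0)$. There are no ties, and $\rho_n=0.9$ for $n\le4$. Corollary~\ref{cor:rho} gives $z_n\in I_n$ for $n\le3$, and $b_4=10$. Also $z_5=b_5=1\in I_5$.

For $n=4$, the type $(4,5)$ has $\tau=11/25$ and $m_4=4/5$, and the type $(4,4)$ has $\tau=4/5$ and $m_4=7/2$. Every other type with $\tau>0$ has $s\le3$ and $\tau\ge1/5$. For these types, the constraint of a triple containing $A\cap R$ gives $m_4\ge(30\tau-1)/4\ge25\tau/4$. Hence $a_4=20/11$, and the procedure is admissible if and only if $0.45\le c\le0.9$.
\end{example}

\begin{example}\label{ex:tie}
Condition (C) cannot be removed from Theorem~\ref{thm:main}.

Let $K=6$ and $\alpha=1/2$, and take the admissible procedure of Corollary~\ref{cor:rho}. Then $c_4=2/3$ and $c_5=0$. Let $A=\{1,\dots,5\}$. The point $(3,-1,-1,-1,-1)$ shows that $\{1,6\}$ is active at $A$, so (A) fails.

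Now let $R$ have $\tau=\tau_A(R)>0$, and let $\bu\in Q_A(R)$. Then $\tau\ge1/3$. If $|A\cap R|\le4$, the constraint of a four-element set containing $A\cap R$ gives $\bar u\ge(12\tau-1)/5>\tau$. For the types $(5,5)$ and $(5,6)$, averaging the constraints of the four-element sets gives $\bar u\ge9/5>\tau$ and $\bar u\ge1>\tau$, respectively. So no contact point has $\bar u>0$, and (B) fails as well.
\end{example}

\end{document}
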